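# What a Second Sample Is Worth: Minimax Conditional Coverage for Probabilistic Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CP²-PCP method of Plassier et al. draws $M$ points from a generative model to serve as centres of balls, and $\tilde M$ more to choose the radius. Its conditional coverage guarantee treats the radius as exactly known. We determine how much of that guarantee survives estimation of the radius. At level $1-\alpha$, the minimax mean squared coverage error is asymptotically $\alpha(1-\alpha)/(\tilde M+\kappa M)$, where $\kappa$ is of order $1/\log(e/\alpha)$ in every dimension and for every ratio $\tilde M/M$. This error remains with a perfect model and unlimited calibration data. Without a second sample, the exact minimax constant is $\alpha(1-\alpha)+\alpha\log(1/\alpha)$, and a leave-one-out radius attains it uniformly over all dimensions. No prediction set of any shape improves on this constant, unless its volume is sometimes larger by an arbitrary factor.

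## 1 Introduction

Split conformal prediction turns a score and $n$ calibration pairs into a set $\mathcal C_\alpha(x)$ satisfying $\mathbb P(Y_{n+1}\in\mathcal C_\alpha(X_{n+1}))\ge1-\alpha$. Informative sets cannot satisfy the same inequality conditionally on $X_{n+1}$ for every distribution (Vovk, 2012; Lei and Wasserman, 2014).

Plassier et al. (2024) obtain an approximate version from an estimate $\Pi_{Y|X}$ of the conditional law. Their method, CP², rescales the score by the size $\tau_{x,z}$ at which a candidate set has $\Pi_{Y|X=x}$-mass $1-\alpha$. Here $z$ denotes auxiliary random draws. Their Theorem 3.3 bounds the coverage error, given the input and these draws, by $O_{\mathbb P}(\sqrt{n^{-1}\log n}+r_n)$, where $r_n$ is the total variation error of the model.

That theorem uses the exact value of $\tau_{x,z}$, which a sampler does not provide. Their Algorithm 1, CP²-PCP, therefore estimates it from a second sample, separate from the centres. This adds a third source of error. We ask how small it can be made, and whether the centres can do the work of the second sample.

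**Related work.** Unions of balls around generated points were proposed by Wang et al. (2023). The C-PCP method of Dheur et al. (2025) also uses a second sample, and its conditional validity is obtained as that sample grows. Plassier et al. (2025) bound conditional coverage in terms of the error of an estimated quantile. Zheng and Zhu (2026) allocate draws across inputs to reduce set size. For a quantile computed on independent draws, coverage follows a Beta law (Wilks, 1941; Vovk, 2012).

Ranking nearest-neighbour distances is a classical construction (Vovk et al., 2005; Zhao and Saligrama, 2009), but leave-one-out methods have no general sample-conditional guarantee (Bian and Barber, 2023). The closest upper bound is Theorem 2.1 of Maurer (2022), whose main step is due to Chatterjee. At a *fixed* radius, the fraction of isolated centres estimates the uncovered mass with mean squared error at most $7/M$. Maurer also shows that the uncovered mass itself need not concentrate in high dimension. A radius chosen from the data therefore cannot simply be compared with a deterministic one.

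For discrete laws, the uncovered mass is the missing mass of Good (1953). Rajaraman et al. (2017) computed the normalized risk $(1+\lambda)e^{-\lambda}-e^{-2\lambda}$ of the Good–Turing estimator under uniform laws. Its maximum, $0.608\ldots$, was recently shown to be the minimax constant (arXiv:2612.09184; see also Yi, 2026). Our one-sample constant is this function at $\lambda=\log(1/\alpha)$. That case of our lower bound is a prescribed-level counterpart of these results, and it uses the efficiency argument for Poisson mixtures of Zhang (2005).

Our **contributions** are as follows.

- We give a radius rule that pools both samples and strictly improves on the radius of CP²-PCP. Its risk bound is uniform over all dimensions and densities (Theorem 3.1).
- We prove a lower bound for all radius rules. It identifies the value of a centre, measured in second-sample draws, within a universal factor, and exactly when $\tilde M=o(M)$ (Theorem 3.2). The one-sample bound extends to sets of any shape (Theorem 3.3).
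- We transfer both bounds to the conditional coverage of CP² (Theorem 3.4).

## 2 The radius-selection framework

Fix $\alpha\in(0,1)$, a norm on $\mathbb R^q$ and an input $x$, and write $\Pi=\Pi_{Y|X=x}$.

**H1.** The law $\Pi$ has a Lebesgue density.

We observe independent draws from $\Pi$: the centres $Z=(\hat Y_1,\dots,\hat Y_M)$ and a second sample $\tilde Y_1,\dots,\tilde Y_{\tilde M}$. Put
$$d(y,Z)=\min_i\|y-\hat Y_i\|,\qquad \mathcal R_Z(r)=\{y:d(y,Z)\le r\}.$$

A *set-valued rule* maps the draws and independent random numbers to a set $C$, in a jointly measurable way. A *radius rule* is one of the form $C=\mathcal R_Z(r)$, where $r$ may depend on all these variables. The risk of a rule is
$$\operatorname{Risk}(C,\Pi)=\mathbb E\big(\Pi(C)-(1-\alpha)\big)^2 .$$
Let $\mathfrak R_q(M,\tilde M)$ be the infimum over radius rules of the supremum of the risk under H1.

This risk concerns the set that is actually reported, so neither sample is averaged out before squaring. The same convention arises in the CP² framework, where $\tau_{x,z}$ must be a function of the conditioning variables $(x,z)$.

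All limits are taken with $\alpha$ fixed, under the following assumption.

**H2.** $M\to\infty$ and $\tilde M/M\to\rho\in[0,\infty)$.

Set
$$L=\log\frac1\alpha,\qquad \kappa_0=\frac{1-\alpha}{1-\alpha+L},\qquad 
\kappa_1=\begin{cases}\kappa_0,&\rho=0,\\ \min(1,7/L),&\rho>0.\end{cases}$$

**The two-sample radius.** CP²-PCP uses $\tilde r$, the $\lceil(1-\alpha)\tilde M\rceil$-th smallest of the distances $d(\tilde Y_j,Z)$. By the Beta law, its risk is asymptotic to $\alpha(1-\alpha)/\tilde M$ for every $\Pi$.

**The pooled radius.** The following rule also uses the distances between centres.

> **Algorithm 1.**
> 1. Compute $R_i=\min_{j\ne i}\|\hat Y_i-\hat Y_j\|$, with order statistics $R_{(1)}\le\dots\le R_{(M)}$.
> 2. Let $k_0=\lceil(1-\alpha)M\rceil$ and $\ell=\lceil M^{1/3}\rceil$. Draw $k$ uniformly from $\{k_0,\dots,k_0+\ell-1\}$ and set $\hat r=R_{(k\wedge M)}$.
> 3. If the second sample is negligible ($\rho=0$), return $r^\star=\hat r$.
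> 4. Otherwise, let $r_0=\hat r,r_1,\dots,r_D=\tilde r$ list, in monotone order, the two radii and all the distances $d(\tilde Y_j,Z)$ strictly between them. Return $r^\star=r_{\lceil wD\rceil}$, where $w=\tilde M/(\tilde M+\kappa_0M)$.

The random index in step 2 serves only to handle the ties between mutual nearest neighbours.

## 3 Theoretical Guarantees

We begin with the upper bound.

**Theorem 3.1.** *Assume H1–H2. Uniformly in $\Pi$, in $q$ and in the norm,*
$$\operatorname{Risk}(\mathcal R_Z(r^\star),\Pi)\le(1+o(1))\,\frac{\alpha(1-\alpha)}{\tilde M+\kappa_0M},\qquad \mathbb E\,\Pi(\mathcal R_Z(r^\star))=1-\alpha+o(M^{-1/2}).$$

The proof is in Appendix A.1. It applies unchanged in any separable metric space, provided that $\Pi$ gives no mass to points or spheres. The next result limits what any other rule can gain.

**Theorem 3.2.** *Assume H2. For every $q\ge1$,*
$$\mathfrak R_q(M,\tilde M)\ge(1-o(1))\,\frac{\alpha(1-\alpha)}{\tilde M+\kappa_1M}.$$
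*In particular, if $\tilde M=o(M)$, then*
$$M\,\mathfrak R_q(M,\tilde M)\to\alpha(1-\alpha)+\alpha\log(1/\alpha).$$

The proof is in Appendices A.2 and A.3. Since $L/(1-\alpha)\le1+L$, we have $\kappa_0\ge1/(2+L)$, and hence $\kappa_1\le9\kappa_0$. A centre is thus worth about $1/\log(e/\alpha)$ of a fresh draw, whatever the split.

For $\rho>0$, the risk of $\tilde r$ can be divided by $1+\kappa_0/\rho$, and in the worst case by no more than $1+7/(\rho L)$. The radius of CP²-PCP is therefore always improvable, but the possible gain vanishes as $\alpha\to0$.

Other shapes can have smaller risk. A ball around the origin, with radius an order statistic of the $\|\hat Y_i\|$, has risk asymptotic to $\alpha(1-\alpha)/M$. Any such gain has an unbounded cost in volume, which we denote by $|\cdot|$.

**Theorem 3.3.** *Let $C_M$ be set-valued rules based on $M$ draws. Suppose that, for some finite numbers $\Lambda_M$, however large,*
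$$\inf_\Pi\mathbb P\big(|C_M|\le\Lambda_M|\mathcal R_Z(\hat r)|\big)\to1 .$$
*Then $\liminf M\sup_\Pi\operatorname{Risk}(C_M,\Pi)\ge\alpha(1-\alpha)+\alpha\log(1/\alpha)$. Both extrema are over laws satisfying H1.*

The proof is in Appendix A.3.

We now include the calibration step, holding the training data fixed. Let $f_\tau(u)=\tau+u$ with $\varphi=0$, or $f_\tau(u)=\tau u$ with $\varphi=1$. These are the two adjustments used by Plassier et al. (2024).

At each input, compute a radius $\tau\in(0,\infty)$ by applying a fixed radius rule to fresh draws. The score is $f_\tau^{-1}(d(Y,Z))$. Let $Q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest among the $n$ calibration scores and $+\infty$. CP² reports $\mathcal R_Z(f_\tau(Q))$, which is marginally valid by exchangeability. Write
$$\Delta=\mathbb P\big(Y_{n+1}\in\mathcal C_\alpha(X_{n+1})\mid X_{n+1},\omega\big)-(1-\alpha),$$
where $\omega$ collects the draws and random numbers used at $X_{n+1}$.

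**Theorem 3.4.** *Assume H2, i.i.d. data, and that all the laws $P_{Y|X=x}$ and $\Pi_{Y|X=x}$ have densities.*

*(i) With $\tau=r^\star$,*
$$\mathbb E|\Delta|\le2\,\mathrm d_{\rm TV}(P_{X,Y};P_X\times\Pi_{Y|X})+\frac1{\sqrt n}+(1+o(1))\sqrt{\frac{\alpha(1-\alpha)}{\tilde M+\kappa_0M}} .$$

*(ii) For each $\delta\in(0,1)$ and all large $M$, there is a law with $P_{Y|X}=\Pi_{Y|X}$ such that, for every radius rule and every $n$,*
$$(\mathbb E\Delta^2)^{1/2}\ge(1-\delta)\sqrt{\frac{\alpha(1-\alpha)}{\tilde M+\kappa_1M}}-n^{-1/4}.$$

The proof is in Appendix A.4. By (ii), the rate $\sqrt{n^{-1}\log n}+r_n$ does not extend to an implementation with a fixed sampling budget, however $\tau$ is estimated from the draws.

## 4 Numerical Illustration

The table evaluates the limiting formulas. It does not report simulations.

| $\alpha$ | $\alpha(1-\alpha)$ | One-sample minimax constant | $\kappa_0$ | Guaranteed risk reduction over $\tilde r$ at $\tilde M=M$ |
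|---|---|---|---|---|
| 0.10 | 0.0900 | 0.320 | 0.281 | 21.9% |
| 0.05 | 0.0475 | 0.197 | 0.241 | 19.4% |
| 0.01 | 0.0099 | 0.056 | 0.177 | 15.0% |

At level 90%, the centres alone determine the radius at least as well as a second sample of size $0.28M$. Without a second sample, no rule can guarantee a larger multiple than $\kappa_0$.

## 5 Conclusion

Sampling imposes a limit on the conditional validity of CP²-PCP that neither a better model nor more calibration data removes. The second sample can be dropped, at a worst-case variance cost of exactly $1+\log(1/\alpha)/(1-\alpha)$ relative to $M$ fresh draws.

The results are asymptotic in $M$. The hard distributions have a number of modes proportional to $M$, so a fixed smooth law may be easier. For $0<\rho<\infty$, the exact value of a centre between $\kappa_0$ and $\kappa_1$ remains open.

## Appendix A. Proofs and Calculations

### A.1 Proof of Theorem 3.1

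All remainders in this subsection are uniform in $\Pi$, $q$ and the norm. Under H1, the pairwise distances in a finite sample are almost surely distinct.

Order the points of any such sample by their nearest-neighbour distance within it. Break ties by independent uniform labels attached to the points. Let $Y,Y'$ be fresh draws from $\Pi$. For an index $k$, put $a=M+1-k$ and $\alpha_k=a/(M+1)$. Call $Y$ *flagged* if it is among the $a$ highest points of $Z\cup\{Y\}$. Define
$$m_k=\mathbb P(d(Y,Z)>R_{(k)}\mid Z),\qquad m'_k=\mathbb P(Y\text{ is flagged}\mid Z\text{ and its labels}).$$
Let $\mathcal E_k$ be the event that $Y$ and $Y'$ are mutual nearest neighbours in $Z\cup\{Y,Y'\}$ and
$$\min\{d(Y,Z),d(Y',Z)\}>R_{(k-1)},\qquad\|Y-Y'\|\le R_{(k)}.$$

**Lemma A.1.** *For $2\le k<M$, we have $m'_{k+1}\le m_k\le m'_k$, $\ \mathbb Em'_k=\alpha_k$, and*
$$\operatorname{Var}m'_k\le\frac{\alpha_k(1-\alpha_k)}{M+2}+\mathbb P(\mathcal E_k).$$

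*Proof.* The mean follows from exchangeability.

If $d(Y,Z)>R_{(k)}$, then at least $k$ centres are below $Y$ in the order, so $Y$ is flagged. Conversely, if $Y$ is flagged, then at least $k$ centres satisfy $\min(R_i,\|\hat Y_i-Y\|)\le d(Y,Z)$. All of them, except possibly the centre nearest to $Y$, have $R_i<d(Y,Z)$. Hence $d(Y,Z)>R_{(k-1)}$. This proves the two inequalities.

Next, $\mathbb E(m'_k)^2$ is the probability that $Y$ and $Y'$ are both flagged. Let $T$ be the set of the $a+1$ highest points of $Z\cup\{Y,Y'\}$. Adding $Y'$ can only decrease nearest-neighbour distances. Therefore, if $Y$ is flagged and its nearest neighbour is not $Y'$, then $Y\in T$. The same holds with $Y$ and $Y'$ exchanged.

Suppose that both are flagged and that $Y\notin T$. Then the nearest neighbour of $Y$ is $Y'$. If the nearest neighbour of $Y'$ were a centre, $Y'$ would belong to $T$ and lie below $Y$, which is impossible. So the two points are mutual nearest neighbours. Moreover, at least $a$ centres lie above $Y$, and they have $R_i\ge\|Y-Y'\|$. Thus $\|Y-Y'\|\le R_{(k)}$, and $\mathcal E_k$ occurs. Consequently,
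$$\mathbb E(m'_k)^2\le\mathbb P(Y,Y'\in T)+\mathbb P(\mathcal E_k)=\frac{a(a+1)}{(M+1)(M+2)}+\mathbb P(\mathcal E_k).$$
Subtracting $\alpha_k^2$ gives the result. ∎

The excess over the Beta variance is thus due to isolated pairs. The next lemma bounds their frequency without any geometry: many isolated pairs would force too many isolated groups of larger sizes.

**Lemma A.2.** *Uniformly over $k_0\le k\le k_0+\ell$, we have $M\,\mathbb P(\mathcal E_k)\le\alpha L+o(1)$.*

*Proof.* Put $b=\lceil\sqrt M\rceil$, $r^\pm=R_{(k\pm b)}$ and $U=\{y:d(y,Z)>r^+\}$. By Lemma A.1, $\alpha^+:=\mathbb P(Y\in U)\to\alpha$. Define
$$p(y)=\Pi\{y'\in U:\|y-y'\|\le r^-\},\qquad p_0=\mathbb E[\mathbf 1_U(Y)\,p(Y)].$$

**Step 1: $\mathbb P(\mathcal E_k)\le p_0+o(1/M)$.** Two parts of $\mathcal E_k$ are not counted by $p_0$.

In the first, one of the two points, say $Y$, satisfies $R_{(k-1)}<d(Y,Z)\le r^+$. By Lemma A.1, this has probability at most $(b+2)/(M+1)$. In addition, $Y'$ must fall in the ball around $Y$ of radius $d(Y,Z)$. The mass of that ball has law $\mathrm{Beta}(1,M)$, with second moment at most $2/M^2$. By Cauchy–Schwarz, this part has probability $O(M^{-5/4})$.

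In the second, $r^-<\|Y-Y'\|\le R_{(k)}$. Both points are farther than $\|Y-Y'\|$ from every centre. Hence the rank of $Y$ from the bottom of $Z\cup\{Y,Y'\}$ lies in $[k-b+1,k+1]$, and $Y'$ is its nearest neighbour. At most $b+1$ ordered pairs have this property. By exchangeability, this part has probability $O(M^{-3/2})$.

**Step 2: groups of size $j+1$.** For a fixed $j\ge0$, let $F_j$ be the event that exactly $j$ centres lie within distance $R_{(k)}$ of $Y$. We claim that
$$\mathbb P(F_j)\ge(1-o(1))\binom Mj\,\mathbb E[\mathbf 1_U(Y)\,p(Y)^j].\tag{1}$$

Form $Z'$ by replacing the first $j$ centres with fresh draws. Suppose that $Y\in U$, and that the fresh draws all lie in $U$ and within distance $r^-$ of $Y$. This event has probability $\mathbb E[\mathbf 1_U(Y)p(Y)^j]$, and it does not depend on how $Z$ is indexed.

Let $H$ count the points of $Z$ whose nearest neighbour in $Z$ has been replaced. Given the unordered set $Z$, its mean is $j$. So $H\le b-j$ with conditional probability at least $1-j/(b-j)$.

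Let $n_Z(r)=\#\{i:R_i\le r\}$, and define $n_{Z'}(r)$ likewise. The fresh draws are farther than $r^+$ from $Z$. Therefore, for $r\le r^+$,
$$n_Z(r)-j-H\le n_{Z'}(r)\le n_Z(r)+j .$$
If $H\le b-j$, the $k$-th smallest nearest-neighbour distance of $Z'$ thus lies in $[r^-,r^+]$. The points of $Z'$ within that distance of $Y$ are then exactly the first $j$. Since $(Z',Y)$ has the same law as $(Z,Y)$, summing over the $\binom Mj$ possible index sets proves (1).

**Step 3: summation.** The events $F_j$ are disjoint. By (1) and Jensen's inequality, for each fixed $j_0$,
$$1\ge(1-o(1))\,\alpha^+\sum_{j=0}^{j_0}\frac{(Mp_0/\alpha^+)^j}{j!}.$$
Letting $M\to\infty$ and then $j_0\to\infty$ gives $\limsup Mp_0\le\alpha\log(1/\alpha)$. ∎

*Proof of Theorem 3.1.* Since $\ell=o(\sqrt M)$, the two lemmas give
$$\mathbb E(m'_k-\alpha)^2\le\frac{\alpha(1-\alpha+L)+o(1)}M,\qquad k_0\le k\le k_0+\ell.$$
By Lemma A.1, $(m_k-\alpha)^2\le(m'_k-\alpha)_+^2+(m'_{k+1}-\alpha)_-^2$. Put $c_1=\Pi(\mathcal R_Z(\hat r))$. Averaging over $k$ yields
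$$\mathbb E(c_1-1+\alpha)^2\le\frac1\ell\sum_{k=k_0}^{k_0+\ell}\mathbb E(m'_k-\alpha)^2\le(1+o(1))\frac{\alpha(1-\alpha)}{\kappa_0M}.$$
Also $\mathbb Ec_1=1-\alpha+O(\ell/M)$. This settles the case $\rho=0$.

Let $\rho>0$. The function $G(r)=\Pi(\mathcal R_Z(r))$ is continuous. So the variables $U_j=G(d(\tilde Y_j,Z))$ are i.i.d. uniform and independent of $c_1$. Hence $c_2=G(\tilde r)$ is independent of $c_1$, with mean $1-\alpha+O(1/\tilde M)$ and variance $(1+o(1))\alpha(1-\alpha)/\tilde M$.

Given $c_1$, $c_2$ and $D$, the $D-1$ values $U_j$ strictly between $c_1$ and $c_2$ form a uniform sample of that interval. Thus $G(r^\star)=c_1+(c_2-c_1)B$, where $B$ has conditional law $\mathrm{Beta}(\lceil wD\rceil,D-\lceil wD\rceil)$, read as $B=1$ when $\lceil wD\rceil=D$. The conditional mean of $(B-w)^2$ is at most $2/D$.

Let $S$ be the largest spacing of the $U_j$ in $[0,1]$. Then $|c_2-c_1|\le DS$. Summing the fourth moments of the spacings gives $\mathbb ES^4\le24/\tilde M^3$. Therefore
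$$\mathbb E\big(G(r^\star)-(1-w)c_1-wc_2\big)^2\le2\,\mathbb E\big[|c_2-c_1|\,S\big]=O(M^{-5/4}).$$
This proves the claim on the mean. It also bounds the risk by
$$(1+o(1))\,\alpha(1-\alpha)\Big(\frac{(1-w)^2}{\kappa_0M}+\frac{w^2}{\tilde M}\Big)=(1+o(1))\frac{\alpha(1-\alpha)}{\tilde M+\kappa_0M}.\qquad∎$$

### A.2 A Bayesian lower bound

Normalize volume so that a ball of diameter one has volume one. Call $h$ *admissible* if it is a continuous probability density with compact support in $(0,\infty)$ and $\int h(\lambda)e^{-\lambda}\,d\lambda=\alpha$. Put $g(\lambda)=h(\lambda)/\lambda$.

For $s\ge1$, let $\langle\cdot\rangle$ denote integration against the following finite measure on triples $(\lambda,A,K)$. The variable $\lambda$ has intensity $g$. Given $\lambda$, the variables $A$ and $K-A$ are independent Poisson with means $\lambda$ and $(s-1)\lambda$. Given $K$, the variable $A$ is binomial and independent of $\lambda$.

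With $t=1-1/s$ and $0^0=1$, set
$$c=\mathbf 1\{A=0\}-\alpha,\qquad\bar c(k)=\mathbb E[c\mid K=k]=t^k-\alpha .$$
Let $\bar\lambda(k)=\mathbb E[\lambda\mid K=k]$ for $k\ge1$, and **set $\bar\lambda(0)=0$**. Finally, define
$$\psi(k)=\frac{k\,\bar c(k-1)}s-\bar c(k)\bar\lambda(k),\quad\psi(0)=0,\qquad
\Phi_s(h)=\big\langle c^2(\lambda-\bar\lambda(K))^2\big\rangle+\big\langle\psi(K)^2\big\rangle .$$

Given numbers $V_M\ge1$ and priors on $\Pi$, call a sequence of set-valued rules $C$ *confined* if there are sets $C'$, determined by the centres and the rule's random numbers, such that $\mathbb P(C\subset C',\ |C'|\le V_M)\to1$.

**Proposition A.3.** *Assume H2. Fix an admissible $h$, numbers $V_M\ge1$ and $\delta>0$. There are priors on laws satisfying H1 with the following properties, along any subsequence.*

*(a) Every sequence of radius rules whose Bayes risk tends to zero satisfies $\mathbb P(r<1)\to1$.*

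*(b) Every confined sequence of rules satisfies $\liminf M\cdot(\text{Bayes risk})\ge\Phi_{1+\rho}(h)-\delta$.*

*Proof.* **Step 1: the prior.** Fix a bounded measurable function $\sigma$ and $\varepsilon\in(0,1)$. Put
$$\mu=M/(1+\varepsilon),\qquad s=(1+\rho)(1+2\varepsilon).$$
Draw $\theta$ from a compactly supported $C^1$ density $\pi$ with Fisher information at most $\varepsilon$. Given $\theta$, let $(\lambda_i)$ be a Poisson process with intensity $\mu g_\theta$, where $g_\theta=(1+\theta\sigma/\sqrt\mu)\,g$. This intensity is nonnegative for large $M$.

Attach to each $\lambda_i$ a ball $B_i$ of diameter one, which we call a cluster. The midpoints are independent and uniform in a cube of volume $M^3V_M$. Set
$$\Sigma=\sum_i\lambda_i,\qquad\Pi=\Sigma^{-1}\sum_i\lambda_i\,\mathrm{Unif}(B_i).$$
If there is no cluster, use any fixed density.

Let cluster $i$ emit uniform points of $B_i$ at the times of a Poisson process of rate $\lambda_i$. Given the clusters, the successive points are i.i.d. from $\Pi$. The first $M$ are the centres and the next $\tilde M$ are the second sample. Let $A_i$ and $K_i$ count the points emitted by cluster $i$ during $[0,1]$ and $[0,s]$. Let $e_i$ be the indicator that cluster $i$ emits no centre.

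By the law of large numbers, $\Sigma/\mu\to1$ and the $M$-th emission time tends to $1+\varepsilon$, in probability. With probability tending to one, all $M+\tilde M$ draws occur before time $s$. By monotonicity in time,
$$\Sigma^{-1}\sum_i\lambda_ie_i\to\beta:=\int h(\lambda)e^{-(1+\varepsilon)\lambda}\,d\lambda\in(\alpha-\varepsilon,\alpha)\tag{2}$$
in probability.

If $r\ge1$, then $\mathcal R_Z(r)$ contains every cluster that emitted a centre. Its uncovered mass is then at most $\beta+o_{\mathbb P}(1)$. Since $\beta<\alpha$, this proves (a).

**Step 2: reduction to a sum over clusters.** For (b), we may pass to a subsequence along which the Bayes risk is $O(1/M)$. Put $u_i=|B_i\setminus C|$, so that
$$\Sigma\,\big(1-\alpha-\Pi(C)\big)=\sum_i\lambda_i(u_i-\alpha).\tag{3}$$

The positions of the clusters with $e_i=1$ are independent of $C'$. By confinement and the size of the cube, $\sum_i(e_i-u_i)_+\to0$ in probability. Combining this with (2), (3) and $\Pi(C)\to1-\alpha$, we get
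$$\sum_i\lambda_i|u_i-e_i|=(\alpha-\beta+o_{\mathbb P}(1))\mu.$$
The sum $\sum_i\lambda_i|e_i-\mathbf 1\{A_i=0\}|$ has the same asymptotics, by (2) and the admissibility of $h$.

Call a cluster *seen* if $K_i\ge1$. Let $\mathcal D$ consist of the rule's random numbers, the positions of the seen clusters, and their emission times and points up to time $s$. Let $E$ be the event that all the draws occur before time $s$, that $|C|\le V_M$, and that
$$\sum_{\text{seen}}\big|u_i-\mathbf 1\{A_i=0\}\big|\le\frac{2\varepsilon\mu}{\min\operatorname{supp}h}.\tag{4}$$
The event $E$ is $\mathcal D$-measurable, and $\mathbb P(E)\to1$. On $E$, the $u_i$ of the seen clusters are functions of $\mathcal D$. Define
$$\Gamma=\mathbf 1_E\Big(\sum_{\text{seen}}\lambda_i(u_i-\alpha)+(1-\alpha)\sum_{\text{unseen}}\lambda_i\Big).$$

On $E$, $\Gamma$ differs from (3) by $\sum_{\text{unseen}}\lambda_i|B_i\cap C|$. The unseen positions are independent of $\mathcal D$, and the number of clusters has second moment $O(M^2)$. So this difference has second moment $O(1/M)$ on $E$. A Chernoff bound also gives $\mathbb E[\Sigma^2\mathbf 1\{\Sigma>M\}]\to0$. Hence
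$$(\mathbb E\Gamma^2)^{1/2}\le M\,(\text{Bayes risk})^{1/2}+o(1).\tag{5}$$

With $\gamma=\mathbb E[\Gamma\mid\mathcal D,\theta]$, we have $\mathbb E\Gamma^2=\mathbb E\operatorname{Var}(\Gamma\mid\mathcal D,\theta)+\mathbb E\gamma^2$. We bound the two terms separately. Below, the constants in $O(\varepsilon)$ depend only on $h$ and $\sigma$.

**Step 3: the conditional variance.** Condition on $(\mathcal D,\theta)$. By the marking theorem, the unseen rates form a Poisson process with intensity $\mu g_\theta(\lambda)e^{-s\lambda}$. The seen rates are independent of them and of each other, with densities proportional to $g_\theta(\lambda)\lambda^{K_i}e^{-s\lambda}$. Therefore
$$\operatorname{Var}(\Gamma\mid\mathcal D,\theta)=\mathbf 1_E\Big((1-\alpha)^2\mu\int\lambda^2e^{-s\lambda}g_\theta\,d\lambda+\sum_{\text{seen}}(u_i-\alpha)^2\operatorname{Var}_\theta(\lambda\mid K_i)\Big).$$

The conditional variances are bounded. By (4), replacing $u_i$ with $\mathbf 1\{A_i=0\}$ costs $O(\varepsilon\mu)$. Removing $\mathbf 1_E$ and replacing $g_\theta$ with $g$ then costs $o(\mu)$ in expectation. Thus
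$$\mu^{-1}\,\mathbb E\operatorname{Var}(\Gamma\mid\mathcal D,\theta)=\big\langle c^2(\lambda-\bar\lambda(K))^2\big\rangle+O(\varepsilon)+o(1).\tag{6}$$
The convention $\bar\lambda(0)=0$ accounts for the unseen clusters.

**Step 4: the conditional mean.** Let $\bar\sigma(k)=\mathbb E[\sigma(\lambda)\mid K=k]$ for $k\ge1$, and $\bar\sigma(0)=0$. The likelihood of $\mathcal D$ relative to $\theta=0$ is
$$p_\theta=e^{-\theta\sqrt\mu\,\langle\bar\sigma\rangle}\prod_{\text{seen}}\big(1+\theta\bar\sigma(K_i)/\sqrt\mu\big).$$
Its Fisher information is $\langle\bar\sigma^2\rangle+o(1)$. For $k\ge1$,
$$\partial_\theta\,\mathbb E_\theta[\lambda\mid K=k]=\frac{\operatorname{Cov}(\lambda,\sigma\mid K=k)}{\sqrt\mu\,(1+\theta\bar\sigma(k)/\sqrt\mu)^2}.$$
The same replacements as in Step 3 give
$$\mu^{-1/2}\,\mathbb E\,\partial_\theta\gamma=\big\langle\sigma\,\bar c(K)(\lambda-\bar\lambda(K))\big\rangle+O(\varepsilon)+o(1).$$
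Since $\mathbb E[\lambda\bar c(K)\mid\lambda]=\mathbb E[K\bar c(K-1)\mid\lambda]/s$, the main term equals $\langle\bar\sigma\psi\rangle$.

We now use the van Trees argument (Gill and Levit, 1995). Integration by parts in $\theta$ gives $\mathbb E[\gamma\,\partial_\theta\log(\pi p_\theta)]=-\mathbb E\,\partial_\theta\gamma$. By Cauchy–Schwarz,
$$\mu^{-1}\,\mathbb E\gamma^2\ge\frac{\big(\langle\bar\sigma\psi\rangle+O(\varepsilon)+o(1)\big)^2}{\langle\bar\sigma^2\rangle+\varepsilon+o(1)}.\tag{7}$$

**Step 5: choice of $\sigma$ and $\varepsilon$.** The brackets in (6) and (7) are continuous in $s\ge1$, by dominated convergence. As $\varepsilon\to0$, the lower bound supplied by (5)–(7) therefore tends to
$$\big\langle c^2(\lambda-\bar\lambda(K))^2\big\rangle+\langle\bar\sigma\psi\rangle^2/\langle\bar\sigma^2\rangle,\qquad s=1+\rho.$$

The functions $\bar\sigma$ are dense among the square-integrable functions of $K$ that vanish at $0$. Indeed, suppose that such a function $\xi$ is orthogonal to all of them. Then $\sum_{k\ge1}\xi(k)(s\lambda)^k/k!$ converges absolutely and vanishes for almost every $\lambda$ in an interval. This forces $\xi=0$.

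So the supremum of the last ratio over $\sigma$ is $\langle\psi^2\rangle$. Choosing first $\sigma$ and then $\varepsilon$ proves (b). ∎

### A.3 Proof of Theorems 3.2 and 3.3

**Lemma A.4.** *For $s=1+\rho$, we have $\sup_h\Phi_s(h)\ge\alpha(1-\alpha)/(\rho+\kappa_1)$, the supremum being over admissible $h$.*

*Proof.* **Step 1: concentrated rates.** Replace $c^2$ by $\bar c(K)^2$, using conditional Jensen. The terms $\psi(K)$ and $\bar c(K)(\lambda-\bar\lambda(K))$ are orthogonal, so
$$\Phi_s(h)\ge\big\langle\big(K\bar c(K-1)/s-\lambda\bar c(K)\big)^2\big\rangle.$$
For $K\sim\mathrm{Poisson}(\nu)$ and bounded $\xi$, the identity $\mathbb E[K\xi(K-1)]=\nu\,\mathbb E\xi(K)$ and its second-order analogue give
$$\mathbb E\big(K\xi(K-1)-\nu\xi(K)\big)^2=\nu\,\mathbb E\xi(K)^2+\nu^2\,\mathbb E\big(\xi(K+1)-\xi(K)\big)^2 .$$
With $\nu=s\lambda$, we have $\mathbb Et^K=e^{-\lambda}$ and $\mathbb Et^{2K}=e^{-(1+t)\lambda}$. Therefore
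$$s\,\Phi_s(h)\ge\int h(\lambda)\,e^{-(1+t)\lambda}(1+\lambda/s)\,d\lambda-\alpha^2 .$$

If $\rho=0$, let $h$ concentrate at $L$. The right-hand side tends to $\alpha(1-\alpha+L)=\alpha(1-\alpha)/\kappa_0$, as required.

For general $\rho$, let $h$ put mass tending to $\alpha$ near zero, and send the remaining mass to infinity. The right-hand side tends to $\alpha(1-\alpha)$. This proves the bound with $1$ in place of $\kappa_1$.

**Step 2: dispersed rates.** It remains to prove the bound with $7/L$. The information inequality below is of the kind used for bounded Poisson means by Johnstone and MacGibbon (1992).

Let $h=\chi^2$ be admissible, with $\chi$ Lipschitz, and put $W=K-s\lambda+\lambda h'/h$. Then
$$\partial_\lambda\big(\lambda g\,e^{-s\lambda}\lambda^K\big)=W\,g\,e^{-s\lambda}\lambda^K.$$
Integration by parts in $\lambda$ gives
$$\big\langle c^2(\lambda-\bar\lambda(K))W\big\rangle=-\langle c^2\lambda\rangle=-\alpha(1-\alpha).$$
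Write $W=(K-A-\rho\lambda)+(A-\lambda+\lambda h'/h)$ and $c^2=\alpha^2+(1-2\alpha)\mathbf 1\{A=0\}$. This yields $\langle c^2W^2\rangle=\rho\,\alpha(1-\alpha)+J(\chi)$, where
$$J(\chi)=\alpha^2\int(\chi^2+4\lambda\chi'^2)\,d\lambda+(1-2\alpha)\int\lambda e^{-\lambda}(2\chi'-\chi)^2\,d\lambda .$$
By Cauchy–Schwarz,
$$\Phi_s(h)\ge\frac{\alpha(1-\alpha)}{\rho+J(\chi)/(\alpha(1-\alpha))}.\tag{8}$$

Take $\chi_1(\lambda)=\sqrt{3\alpha/L^3}\,e^{\lambda/2}(L-\lambda)_+$. Then $\int\chi_1^2e^{-\lambda}=\alpha$ and $w_1:=\int\chi_1^2<1$. Writing $y=L-\lambda$, we compute
$$\int\lambda e^{-\lambda}(2\chi_1'-\chi_1)^2=\frac{6\alpha}L,\qquad
4\int\lambda\chi_1'^2=\frac{12}{L^3}\int_0^L\lambda\,e^{-y}(1-y/2)^2\,d\lambda\le\frac6L .$$

Three modifications produce an admissible density.

1. Multiply $\chi_1$ by a cutoff that vanishes below $\eta^2$, equals one above $\eta$, and is linear in $\log\lambda$ in between. Its squared derivative has integral $1/\log(1/\eta)$ against $\lambda\,d\lambda$. So the integrals above change by $o(1)$ as $\eta\to0$.
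2. Add $\chi_2(\lambda)=\sqrt{(1-w_1)\eta}\;\zeta(\eta\lambda)$, where $\zeta$ is smooth, supported in $[1,2]$, and $\int\zeta^2=1$. This adds $\alpha^2(1-w_1)+o(1)$ to $J$.
3. Rescale the two pieces by factors tending to one, so that $\int h=1$ and $\int he^{-\lambda}=\alpha$ hold exactly. The squared factors solve a linear system whose limiting matrix has rows $(w_1,1-w_1)$ and $(\alpha,0)$, and this matrix is invertible.

As $\eta\to0$, we obtain
$$\limsup J(\chi)\le\alpha^2+\frac{6\alpha^2}L+\frac{6\alpha(1-2\alpha)}L=\alpha(1-\alpha)\Big(\frac1{e^L-1}+\frac6L\Big)\le\frac{7\alpha(1-\alpha)}L .$$
Inserting this in (8) completes the proof. ∎

*Proof of Theorem 3.2.* Use Proposition A.3 with $V_M=2^qM$. Consider any radius rules, along a subsequence on which their Bayes risk is $O(1/M)$. By (a), they are confined, with $C'=\mathcal R_Z(1)$. Part (b) and Lemma A.4 then bound their Bayes risk from below, and the maximal risk is at least the Bayes risk. Since $h$ and $\delta$ are arbitrary, the inequality follows. When $\rho=0$, Theorem 3.1 supplies the matching upper bound. ∎

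*Proof of Theorem 3.3.* Use Proposition A.3 with $\tilde M=0$ and $V_M=2^qM\max(1,\Lambda_M)$. By Theorem 3.1 and part (a), $\mathbb P(\hat r<1)\to1$. Hence $\mathbb P(|C_M|\le V_M)\to1$, so the rules are confined with $C'=C_M$. Apply part (b) and Lemma A.4. ∎

### A.4 Proof of Theorem 3.4

For the test input $X$ and its draws $\omega$, let $G(u)=P_{Y|X}(\mathcal R_Z(f_\tau(u)))$. This function is nondecreasing in $u$, and $F(u)=\mathbb EG(u)$ is the continuous distribution function of the score. Since $Q$ is independent of $(X,\omega)$, we have
$$\Delta=\mathbb E[G(Q)\mid X,\omega]-(1-\alpha).$$
By monotonicity, for every fixed $u$,
$$\mathbb E|G(Q)-G(u)|=\mathbb E|F(Q)-F(u)|.\tag{9}$$
The variable $F(Q)$ is a uniform order statistic, or equals one if $Q=\infty$. In either case,
$$\mathbb E|F(Q)-(1-\alpha)|\le\frac1{2\sqrt{n+2}}+\frac1{n+1}\le\frac1{\sqrt n}.\tag{10}$$

**Upper bound.** By (9) with $u=\varphi$, and by (10),
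$$\mathbb E|\Delta|\le n^{-1/2}+|\mathbb EG(\varphi)-(1-\alpha)|+\mathbb E|G(\varphi)-(1-\alpha)|.$$
The variable $G(\varphi)$ differs from $\Pi_{Y|X}(\mathcal R_Z(r^\star))$ by at most $\mathrm d_{\rm TV}(P_{Y|X};\Pi_{Y|X})$. The mean of this distance is $\mathrm d_{\rm TV}(P_{X,Y};P_X\times\Pi_{Y|X})$. The two uniform estimates of Theorem 3.1 now give (i).

**Lower bound.** Apply the proof of Theorem 3.2 to rules whose Bayes risk is within $M^{-2}$ of the infimum. For all large $M$, it gives a prior under which every radius rule has Bayes risk at least
$$(1-\delta)^2\,\frac{\alpha(1-\alpha)}{\tilde M+\kappa_1M}.$$
Let $X$ be uniform on $[0,1]$. Choose a measurable map $x\mapsto\Pi_{Y|X=x}$ that sends the law of $X$ to this prior, and set $P_{Y|X}=\Pi_{Y|X}$.

Given the rule $\tau$, choose $u^\star$ with $F(u^\star)=1-\alpha$. Then $\max(f_\tau(u^\star),0)$ is itself a radius rule, and $\mathbb E(G(u^\star)-1+\alpha)^2$ is its Bayes risk. By (9), (10) and $0\le G\le1$,
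$$\mathbb E\big(G(Q)-G(u^\star)\big)^2\le n^{-1/2}.$$
Conditional Jensen and the triangle inequality in $L^2$ give (ii). ∎
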